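# Fast $O(\log n)$-Approximate Earth Mover's Distance in Every Norm via Lopsided Cuts and Local Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

For two sets $A,B$ of $n$ points in $\mathbb R^d$, the Earth Mover's Distance $\mathrm{EMD}(A,B)$ is the cost of the cheapest perfect matching between them. We study it under an arbitrary norm, given by an oracle that returns the norm of a vector and a subgradient in time $T$. For every fixed $\delta\in(0,1)$, we give a randomized real-RAM algorithm that estimates the value of $\mathrm{EMD}(A,B)$ within a factor $O_\delta(\log n)$ in time $O_\delta(n^{1+\delta}(d+T))$. The approximation factor and the bound on the number of oracle calls do not depend on the norm, the dimension or the spread of the points. The algorithm does not output a matching.

We combine a data-dependent lopsided map to the line with a resampling scheme for a multiscale surrogate of EMD. We also treat general metrics of diameter at most one. There, for $1/n\le\varepsilon\le1/4$, the same factor with additive error $\varepsilon n$ is achievable with $O_\delta(n^{1+\delta}/\varepsilon)$ distance queries, and $\Omega(n/\varepsilon)$ queries are necessary.

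## 1 Introduction

Given point sets $A,B\subset\mathbb R^d$ of size $n$ and a norm $\|\cdot\|$, the Earth Mover's Distance is

$$\mathrm{EMD}(A,B):=\min_{\pi:A\to B\text{ bijective}}\ \sum_{a\in A}\|a-\pi(a)\|.$$

It is a standard way to compare images [RTG00] and documents [KSKW15]. Because it is expensive, it is often replaced by the Chamfer distance, which drops the requirement that $\pi$ be a bijection. The Chamfer distance has near-linear time estimators under $\ell_1$ and $\ell_2$ [BIJ+23, FI25]. Feng and Woodruff [FW26] extended them to all $\ell_p$ with $1<p\le 2$, motivated in part by the search for a better surrogate for EMD. They observed that a *lopsided* embedding, with unequal guarantees for contraction and expansion, suffices to preserve a sum of distances. We ask how far such weak guarantees can go: can they estimate EMD itself, under any norm?

Existing fast algorithms for EMD depend on the geometry of the norm. Quadtrees give polylogarithmic factors in near-linear time under $\ell_1$ and $\ell_2$ [IT03, AIK08, CJLW22]. Spanners [HIS13] with fast min-cost flow [CKL+22] give constant factors in time about $n^{1+\delta}$ under $\ell_2$. Under both norms, a $(1+\varepsilon)$-approximation is possible in slightly subquadratic time [BCJW25]. More generally, an approximate nearest neighbor (ANN) data structure yields a spanner and hence an EMD algorithm [APSZ26].

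Good ANN structures are known for symmetric norms [ANN+17]. For a general norm, approximation $O(\log d)$ is known in the cell-probe model [ANN+18a]. The structures with efficient queries reach approximation $\exp(\tilde O(\sqrt{\log d}))$, with polynomial overhead in $d$ [ANN+18b]. In a general metric, any finite approximation of EMD needs $\Omega(n^2)$ distance queries [BCIS05]. To our knowledge, no earlier algorithm achieves a polylogarithmic factor for all norms in time $n^{2-\Omega(1)}(d+T)$.

### 1.1 Why General Norms Matter

**Norms given by optimization problems.** Atomic norms, matrix factorization norms and polytopal norms are often specified by a linear or semidefinite program. Solving the program gives the norm, and its dual solution gives a subgradient. Our algorithm needs nothing else.

**Norms versus metrics.** Every finite metric embeds isometrically in a normed space, so the points may have any pattern of distances. The quadratic lower bound for metrics therefore cannot be avoided by restricting those distances. Our result shows that access to the linear structure is enough to avoid it.

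### 1.2 Our Contributions

Table 1 compares our results with earlier work.

**Table 1.** Estimating EMD, for fixed $\delta\in(0,1)$. The last two rows assume diameter at most one, unit-cost distance queries and $1/n\le\varepsilon\le1/4$.

| Reference | Distance | Approximation | Time |
|---|---|---|---|
| [CJLW22] | $\ell_1,\ell_2$ | $\tilde O(\log n)$ | $\tilde O(nd)$ |
| [HIS13, CKL+22] | $\ell_2$ | $O(1)$ | $\tilde O(n^{1+\delta}d)$ |
| [ANN+18b, APSZ26] | any norm | $\exp(\tilde O(\sqrt{\log d}))$ | $\tilde O(n^{1+\delta})\,\mathrm{poly}(d,T)$ plus preprocessing |
| **Theorem 5.3** | **any norm, with a subgradient oracle** | $O(\log n)$ | $O(n^{1+\delta}(d+T))$ |
| **Theorem 6.1** | any metric | $O(\log n)$, additive $\varepsilon n$ | $O(n^{1+\delta}/\varepsilon)$ |
| **Theorem 6.2** | worst-case metric | any finite factor, additive $\varepsilon n$ | $\Omega(n/\varepsilon)$ |

**General norms.** We estimate a sum of local terms, over all scales, that is within $O(\log n)$ of EMD. A term can be evaluated once the points around it have been listed. A few terms may dominate the sum, so we need many samples, and we cannot scan the whole input for each one. Two facts resolve this, both up to small overheads.

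1. Using lopsided cuts, any $N$ sample points can be split into groups of diameter $s\sqrt N$, together with lists of near-linear total size that contain their neighbors within distance $s$ (Section 3).
2. The sum can be distributed over the points so that, within a group of diameter $\rho s$, the scales above $s$ multiply the points' shares by factors that differ by at most $\rho$ (Section 4).

Each group can therefore be replaced by about $\sqrt N$ samples. After a constant number of repetitions, every group is small enough for each of its members to scan the group's list.

**Earlier ideas that we use.** Importance sampling was applied to planar EMD by Indyk [Ind07] and to the Chamfer distance in [BIJ+23]. The lopsided embeddings of [LLW23, FW26] are oblivious and specific to $\ell_p$. Our map depends on the data and rests on the three-point comparison behind Scheffé estimates [DL01]. The surrogate combines the partitions and telescoping analysis of [CKR01, FRT04] with the nested samples of [TZ05]. Joining consecutive scales by a product distribution follows the oblivious routing of [RGH+22]. Alternating reweighting and resampling is the pattern of sequential Monte Carlo [GSS93].

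**Extensions and limits.** Only Section 3 uses the norm. Without it, the algorithm works in any metric with an additive error. We show that its query complexity there is optimal up to a factor $n^\delta$.

## 2 Preliminaries

### 2.1 Model and Notation

Given $z\in\mathbb R^d$, the oracle returns $\|z\|$ and a subgradient $u$ of the norm at $z$. Thus $\langle u,z\rangle=\|z\|$, and $|\langle u,y\rangle|\le\|y\|$ for all $y$. We use a real RAM with floors, elementary functions, and uniform and Gaussian sampling. An *operation* is an oracle call, a scalar step, or a vector addition, scaling, comparison or inner product. Each takes $O(d+T)$ time.

Fix $\delta\in(0,1)$, and set

$$k=\lceil 110/\delta\rceil,\qquad h=\lceil 100k(k+1)/\delta\rceil .$$

Hidden constants depend only on $\delta$, and $\tilde O$ hides factors $(\log n)^{O(1)}$. Logarithms are base two unless indicated. We assume that $n$ is large in terms of $\delta$, since smaller instances can be solved exactly. "With high probability" (w.h.p.) means with failure probability $n^{-C}$ for a constant $C$ of our choice. We use only polynomially many such events.

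Let $X$ be the collection of all $2n$ labelled input points, and let $X(x,r)=\{y\in X:\|x-y\|\le r\}$. Let $\mu$ be $+1$ on $A$ and $-1$ on $B$, and write $\langle f,\mu\rangle=\sum_{x\in X}f(x)\mu(x)$. We abbreviate $\mathrm{EMD}(A,B)$ to $\mathrm{EMD}$.

### 2.2 Duality

**Fact 2.1.** *If $D\ge\min(\mathrm{EMD},\operatorname{diam}X)$, there is a $1$-Lipschitz $f:X\to[0,D]$ with $\langle f,\mu\rangle=\mathrm{EMD}$.*

This is Kantorovich–Rubinstein duality for the truncated metric $\min(\|x-y\|,D)$, which has the same optimal matching cost.

### 2.3 Nested Samples

Let $S_0=X$. For $0\le g\le h-2$, form $S_{g+1}$ by keeping each point of $S_g$ independently with probability $n^{-1/h}$.

**Lemma 2.2.** *For some $\Delta=O(n^{1/h}\log n)$, w.h.p. $|S_{h-1}|\le\Delta$, and for all $g\le h-2$, every ball $X(x,r)$ with $x\in X$ that misses $S_{g+1}$ contains at most $\Delta$ points of $S_g$.*

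*Proof.* The first claim is a Chernoff bound. For the second, the $\Delta$ points of $S_g$ nearest to $x$ all miss $S_{g+1}$ with probability $(1-n^{-1/h})^\Delta$. Take a union bound over $x$ and $g$. ∎

We draw these samples once and condition on Lemma 2.2.

## 3 Lopsided Cuts in a General Norm

### 3.1 A Lopsided Map to the Line

The following map has bounded expansion on all pairs. Its separation guarantee is much weaker, but it will be enough.

**Lemma 3.1.** *Let $(x_i,x_i')$ be at most $N$ pairs in $X$, and let $u_i$ be a subgradient at $x_i-x_i'$. Put $u=\sum_i\gamma_iu_i$, where the $\gamma_i$ are independent standard Gaussians. For some $\sigma=O(\sqrt{N\log n})$:*

1. ***(Expansion.)*** *W.h.p., $|\langle u,x-y\rangle|\le\sigma\|x-y\|$ for all $x,y\in X$.*
2. ***(Separation.)*** *For each $z\in X$ and each $i$, some $x\in\{x_i,x_i'\}$ satisfies*
$$\Pr\big[\,|\langle u,x-z\rangle|\ge\|x_i-x_i'\|/4\,\big]\ge1/2 .$$

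*Proof.* The variable $\langle u,x-y\rangle$ is a centered Gaussian with variance $\sum_i\langle u_i,x-y\rangle^2\le N\|x-y\|^2$. This gives (1).

Since $\langle u_i,x_i-x_i'\rangle=\|x_i-x_i'\|$, one endpoint $x$ has $|\langle u_i,x-z\rangle|\ge\|x_i-x_i'\|/2$. The standard deviation of $\langle u,x-z\rangle$ is at least this large. Now (2) follows from $\Pr[|\gamma_1|\ge1/2]>1/2$. ∎

### 3.2 Grouping Points and Listing Their Neighbors

**Lemma 3.2 (Routing).** *There is an $L=O(\log^2n)$ with the following property. Given $P,Y\subseteq X$ and $s>0$, w.h.p. we can use $\tilde O(|P|+|Y|)$ operations to partition $P$ into groups $G$ and compute lists $Y_G\subseteq Y$ such that:*

1. *$\operatorname{diam}G\le L\sqrt{|P|}\,s$;*
2. *$Y_G\supseteq Y\cap X(x,s)$ for every $x\in G$;*
3. *each point of $Y$ belongs to at most $L$ lists.*

*Proof.* Take $\sigma$ from Lemma 3.1 with $N=|P|$. Choose $H=O(\log n)$ with $2n(6/7)^H\le1/4$, and put $w=8H\sigma s$. We grow a random tree for $H$ rounds. Each node holds a pair $(Q,Z)$, and the root holds $(P,Y)$. A node is processed as follows.

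- Choose $x_0\in Q$ uniformly. Output the group $G=Q\cap X(x_0,4w)$ with the list $Z$.
- Pair up $Q$ uniformly at random, leaving out one point if $|Q|$ is odd. Form $u$ from these pairs as in Lemma 3.1.
- Cut the line into intervals of length $w$ at a uniformly random offset. Discard each $x\in Q\setminus G$ for which $\langle u,x\rangle$ is within $\sigma s$ of a cut.
- Create a child for each interval that contains the image of a remaining point of $Q\setminus G$. It receives these points and the points of $Z$ whose images lie in that interval.

Each group has diameter at most $8w$, which gives (1). By the expansion bound, a point of $Z$ within distance $s$ of a remaining point follows it to the same child. This gives (2). Each round takes $\tilde O(|P|+|Y|)$ operations and puts each point of $Y$ in at most one list.

We next show that the sets $Q$ shrink. Fix $z\in Q$. If $|Q|=1$, then $z$ is output. Otherwise, let $\alpha$ be the fraction of pairs in $Q$ at distance more than $4w$. Then $\mathbb E|G|\ge(1-\alpha)|Q|$. The random pairing contains at least $\alpha|Q|/3$ such far pairs in expectation. By the separation bound, the expected number of points of $Q$ in an interval other than that of $z$ is at least $\alpha|Q|/6$.

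We have $\max(1-\alpha,\alpha/6)\ge1/7$. So the child containing $z$ has expected size at most $6|Q|/7$, where the size is zero if there is no such child. Hence $z$ is still in the tree after $H$ rounds with probability at most $1/4$. It is discarded with probability at most $H\cdot2\sigma s/w=1/4$.

Each point therefore joins a group with probability at least $1/2$. Repeat the construction $O(\log n)$ times on the points not yet grouped. W.h.p. all points are then grouped, and (3) holds. ∎

Routing also gives a very crude estimate, which removes any dependence on the spread. The proof is in Appendix A.

**Lemma 3.3.** *With $\tilde O(n)$ operations, w.h.p. we can either determine that $\mathrm{EMD}=0$ or compute $V>0$ with $\mathrm{EMD}\le V\le4n^8\,\mathrm{EMD}$.*

## 4 A Multiscale Surrogate for EMD

This section uses only the triangle inequality. Fix a parameter $\ell_0>0$. For integers $m,j\ge0$, put

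$$r_m=100^{\,m-2h}\ell_0,\qquad S(m)=S_{m\bmod h},\qquad \ell_j=r_{(j+2)h}.$$

We call $m$ a *rung*. *Scale* $j$ consists of the rungs $jh,\dots,(j+1)h-1$. Note that $\ell_j\ge100r_m$ for every rung $m$ of scales $j$ and $j+1$. Fix also a last scale $J$ with

$$\ell_J\ge\min(\mathrm{EMD},\operatorname{diam}X),\qquad \ell_J/\ell_0=O(n^{10}).\tag{1}$$

### 4.1 Cells

A *cell* of scale $j$ is a pair $\tau=(m,c)$, where $m$ is a rung of scale $j$ and $c\in S(m)$. We call $c_\tau=c$ its center.

A point $x\in X$ selects a random cell of scale $j$ as follows. Draw $\theta\in[1,2]$ uniformly. Take the largest rung $m$ of the scale for which $S(m)\cap X(x,\theta r_m)$ is nonempty, and choose $c$ uniformly from this set. Such a rung exists because $S(jh)=X$. Let $p_j(x,\tau)$ be the probability that $x$ selects $\tau$.

**Lemma 4.1.** *For all $x,x'\in X$,*
$$\sum_{j\ge0}r_{jh}\,\|p_j(x,\cdot)-p_j(x',\cdot)\|_1=O(\log n)\,\|x-x'\|.$$

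*Proof.* Put $\ell=\|x-x'\|$. The scales with $r_{jh}<2\ell$ contribute $O(\ell)$. At any other scale, couple the two selections by using the same $\theta$ and always choosing the first eligible center in a common random order.

For a rung $m$, let $N^\pm=|S(m)\cap X(x,\theta r_m\pm\ell)|$. The eligible sets of $x$ and $x'$ both lie between these inner and outer sets. If the outer set is empty, so are both eligible sets. If its first point lies in the inner set, both eligible sets have that same first point. Thus rung $m$ causes a disagreement with probability at most

$$\frac{N^+-N^-}{\max(1,N^+)}\le \mathcal H(N^+)-\mathcal H(N^-),$$

where $\mathcal H(N)=\sum_{i=1}^N1/i$.

Let $\Phi_m(r)=\mathcal H(|S(m)\cap X(x,r)|)$, which is nondecreasing in $r$. The average of the bound over $\theta$ is

$$\frac1{r_m}\int_{r_m}^{2r_m}\big(\Phi_m(r+\ell)-\Phi_m(r-\ell)\big)\,dr\le\frac{2\ell}{r_m}\big(\Phi_m(3r_m)-\Phi_m(r_m/2)\big).$$

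These scales therefore contribute at most $4\ell\sum_m(\Phi_m(3r_m)-\Phi_m(r_m/2))$. The function $\Phi_m$ depends only on $m\bmod h$, and the intervals $[r_m/2,3r_m]$ are disjoint. So the sum over $m$ is at most $h\,\mathcal H(2n)$. ∎

For cells $\tau,\tau'$ of scales $j$ and $j+1$, define

$$F(\tau,\tau')=\sum_{y\in X}\mu(y)\,p_j(y,\tau)\,p_{j+1}(y,\tau'),\qquad v(\tau)=\ell_j\sum_{\tau'}|F(\tau,\tau')|.$$

Call $(m,c)$ *live* if $X(c,r_{m'}/2)$ misses $S(m')$ for every rung $m'>m$ of the same scale.

**Lemma 4.2.**

1. *A cell $\tau$ that is not live is never selected, so $v(\tau)=0$.*
2. *If $(m,c)$ is live and $\|x-c\|\le25r_m$, then $|S(m)\cap X(x,25r_m)|\le\Delta$. In particular, at most $\Delta$ live cells of rung $m$ have centers within $25r_m$ of any point.*
3. *Given $x\in X$, a scale $j$ and a list $Y\supseteq X(x,\ell_j)$, we can use $\tilde O(\Delta^3|Y|)$ operations to find all live cells $\tau=(m,c)$ of scale $j$ with $\|x-c\|\le5r_m$, together with $v(\tau)$ and $X(c,6r_m)$.*

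*Proof.* (1) Suppose $y$ can select $(m,c)$, and let $m'>m$ be a rung of the same scale. Then $X(y,r_{m'})$ misses $S(m')$. This ball contains $X(c,r_{m'}/2)$, because $\|y-c\|\le2r_m$.

(2) We have $X(x,25r_m)\subseteq X(c,r_{m+1}/2)$. Either this ball misses $S(m+1)$, or $m$ is the last rung of its scale. Lemma 2.2 applies in both cases.

(3) Every ball used below lies in $X(x,\ell_j)$, so it can be found by scanning $Y$. For each rung $m$, list $S(m)\cap X(x,5r_m)$. If this set has more than $\Delta$ points, none of them gives a live cell, by (2). Otherwise, test each one directly.

Let $\tau=(m,c)$ be live. Only points $y\in X(c,2r_m)$ contribute to $v(\tau)$. The value $p_j(y,\tau)$ depends only on the sets $S(m')\cap X(c,4r_{m'})$ for rungs $m'\ge m$ of scale $j$. Each has at most $\Delta$ points, by liveness and Lemma 2.2.

In scale $j+1$, let $m^*$ be the largest rung for which $S(m^*)$ meets $X(c,r_{m^*}/2)$. Every contributing $y$ selects a rung $m'\ge m^*$. The corresponding sets $S(m')\cap X(c,4r_{m'})$ again have at most $\Delta$ points, by maximality and Lemma 2.2.

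So only $O(\Delta)$ centers matter for $\tau$. For each $y$, the probabilities are integrals of step functions of $\theta$ with $O(\Delta)$ steps, and can be computed with $\tilde O(\Delta^2)$ operations. There are $O(\Delta)$ cells $\tau$ to process. ∎

### 4.2 Approximation and Local Growth

For $U\subseteq X$, let

$$\Psi_i(U)=\ell_0|U|+\sum_{\substack{\tau\text{ of scale}\le i\\ c_\tau\in U}}v(\tau).$$

Our surrogate is $\Psi=\Psi_J(X)$.

**Lemma 4.3.** *Let $f:X\to[-\ell_i,\ell_i]$ be $1$-Lipschitz. If $U$ contains all points of $X$ within distance $\ell_i$ of the support of $f$, then $|\langle f,\mu\rangle|\le\Psi_i(U)$.*

*Proof.* Let $E_j=\sum_{y,\tau}\mu(y)p_j(y,\tau)f(c_\tau)$. A point selects only centers within distance $\ell_0$ at scale $0$. Hence $|\langle f,\mu\rangle-E_0|\le\ell_0|U|$. Next,

$$E_j-E_{j+1}=\sum_{\tau,\tau'}F(\tau,\tau')\big(f(c_\tau)-f(c_{\tau'})\big).$$

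For $j<i$, a nonzero summand has $\|c_\tau-c_{\tau'}\|\le\ell_j$ and $c_\tau\in U$. So $|E_j-E_{j+1}|$ is at most the contribution of scale $j$ to $\Psi_i(U)$. Finally, $E_i=\sum_{\tau,\tau'}F(\tau,\tau')f(c_\tau)$ is bounded in absolute value by the contribution of scale $i$. Adding these bounds proves the lemma. ∎

**Lemma 4.4.** $\mathrm{EMD}\le\Psi\le2n\ell_0+O(\log n)\,\mathrm{EMD}$.

*Proof.* **(Lower bound.)** Apply Lemma 4.3 to the function from Fact 2.1 with $D=\ell_J$.

**(Upper bound.)** Write $\mu$ as a sum over the pairs $(a,b)$ of an optimal matching. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. So the contribution of $(a,b)$ at scale $j$ is at most

$$\ell_j\big(\|p_j(a,\cdot)-p_j(b,\cdot)\|_1+\|p_{j+1}(a,\cdot)-p_{j+1}(b,\cdot)\|_1\big).$$

Since $\ell_j=O(r_{jh})$, Lemma 4.1 bounds the sum over $j$ by $O(\log n)\|a-b\|$. ∎

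A term can be large only if there is enough cost near it at finer scales.

**Lemma 4.5 (Local growth).** *For a cell $\tau=(m,c)$ of scale $j$ and any $0\le i\le j-2$,*
$$v(\tau)\le O(\log n)\,\frac{\ell_j}{\ell_i}\,\Psi_i(X(c,3r_m)).$$

*Proof.* We have $v(\tau)=\ell_j\langle f,\mu\rangle$, where

$$f(y)=p_j(y,\tau)\sum_{\tau'}\operatorname{sign}(F(\tau,\tau'))\,p_{j+1}(y,\tau').$$

This function satisfies $|f|\le1$ and is supported in $X(c,2r_m)$. By Lemma 4.1, it is $O(\log n/r_{jh})$-Lipschitz. Since $\ell_i\le r_{jh}\le r_m$, Lemma 4.3 applies to $\ell_if/(C\log n)$ with $U=X(c,3r_m)$, for a large constant $C$. ∎

### 4.3 Writing the Surrogate as a Sum of Products

We now distribute the values $v(\tau)$ over the points, one block of scales at a time. Each value is shared in proportion to the weight that nearby points already carry.

Let $q=\lceil\delta\log_{100}n/(10h)\rceil$ and $K=100^{hq}=\Theta(n^{\delta/10})$. Fix an offset $\xi\in\{0,1\}$. Put $j_0=0$ and $j_t=tq-\xi$ for $t\ge1$, and let $R_t=r_{j_th}$. Thus $R_{t+1}=KR_t$ for $t\ge1$.

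For $0\le t<k$, *block* $t$ consists of the scales $j\le J$ with $j_t\le j\le j_{t+1}-2$. We *skip* the scale between consecutive blocks, which will keep the recursive calls of our algorithm local. Since $K^k\ge n^{11}$, condition (1) gives $J\le j_k-2$. Every scale up to $J$ therefore lies in a block for at least one of the two offsets.

For a live cell $\tau=(m,c)$, define

$$\kappa_\tau(x)=\begin{cases}\min\big(1,\ n^{\,4-\|x-c\|/r_m}\big)&\text{if }\|x-c\|\le5r_m,\\0&\text{otherwise.}\end{cases}$$

Start with $w_0(x)=\ell_0$. For each $t$, with $\tau$ ranging over the live cells of block $t$, set

$$Z_\tau=\sum_{y\in X}w_t(y)\kappa_\tau(y),\qquad M_t(x)=1+\sum_\tau\frac{v(\tau)}{Z_\tau}\kappa_\tau(x),\qquad w_{t+1}=w_tM_t.\tag{2}$$

Each cell $\tau$ adds total weight exactly $v(\tau)$, all within distance $5r_m$ of its center. Let $W^{(\xi)}=\sum_xw_k(x)$ for the offset $\xi$. Then

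$$\Psi\le W^{(0)}+W^{(1)}\le2\Psi.\tag{3}$$

**Lemma 4.6.** *For some $\beta=O((\Delta\log n)^{k+1})$ and all $t<k$:*

1. *$1\le M_t(x)\le\beta K$ for all $x\in X$;*
2. *$M_t(x)\le3M_t(x')$ whenever $\|x-x'\|\le R_t/\log n$.*

*Proof.* We first show that every live cell $\tau=(m,c)$ of block $t$ satisfies

$$v(\tau)\le O((\Delta\log n)^k)\,K\,Z_\tau.\tag{4}$$

Let $j$ be the scale of $\tau$. If $t=0$, then $v(\tau)\le\ell_j|X(c,2r_m)|\le KZ_\tau$. If $t\ge1$, put $i=j_t-2$. Lemma 4.5 gives

$$v(\tau)\le O(\log n)\,K\,\Psi_i(X(c,3r_m)).$$

The right side includes fewer than $k$ skipped scales, which we remove from the top down. Let $e$ be the highest one remaining, let $U$ be the current set, and let $U^+$ be its $\ell_e$-neighborhood in $X$. Apply Lemma 4.5, with finer scale $e-2$, to each live cell of scale $e$ centered in $U$. The resulting balls lie in $U^+$ and have overlap at most $h\Delta$, by Lemma 4.2(2). These cells therefore have total value $O(\Delta\log n)\Psi_{e-2}(U^+)$. So we may drop scale $e$ if we replace $U$ by $U^+$ and pay a factor $O(\Delta\log n)$.

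All the enlargements add up to at most $\sum_{u=1}^{t-1}100^hR_u\le R_t/2$. Each remaining cell belongs to an earlier block, and its value was added to $w_t$ within distance $R_t/2$ of its center. Since $R_t\le r_m$, the remaining sum, including its term $\ell_0|U|$, is at most

$$\sum_{y\in X(c,4r_m)}w_t(y)\le Z_\tau.$$

This proves (4).

There are $O(\log n)$ rungs. By Lemma 4.2(2), only $O(\Delta\log n)$ live cells have $\kappa_\tau(x)>0$. Hence, for a suitable $\beta$,

$$1+\sum_{\tau:\ \kappa_\tau(x)>0}v(\tau)/Z_\tau\le\beta K,$$

which proves the first claim. If $\|x-x'\|\le R_t/\log n$, then $\kappa_\tau(x)\le2\kappa_\tau(x')+2/n$ for every cell of block $t$. Therefore

$$M_t(x)\le2M_t(x')+2\beta K/n\le3M_t(x').\qquad∎$$

**Lemma 4.7.** *Let $t<i\le k$ and $\Lambda(x)=\prod_{u=t}^{i-1}M_u(x)$. If $\rho\ge1$ and $\|x-x'\|\le\rho R_{t+1}$, then $\Lambda(x)\le K^{5/2}\rho\,\Lambda(x')$.*

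*Proof.* Lemma 4.6(2) applies to every $u>t$ with $K^{u-t-1}\ge\rho\log n$. The number $e$ of other indices satisfies $K^e\le K^2\rho\log n$. Use Lemma 4.6(1) for those. This gives

$$\Lambda(x)/\Lambda(x')\le3^k\beta^kK^2\rho\log n.$$

By the choice of $h$, we have $\beta^k=\tilde O(n^{\delta/100})$. Hence $3^k\beta^k\log n\le\sqrt K$. ∎

## 5 The Algorithm

We estimate the sum of products using a weighted sample, represented by a function $\omega:X\to\mathbb R_{\ge0}$ stored on its support. We alternate between thinning the sample and multiplying its weights by the next $M_t$. Put $\eta=K^{-1/8}$.

### 5.1 Local Resampling

**Lemma 5.1.** *Let $t$, $i$ and $\Lambda$ be as in Lemma 4.7. Suppose that $Y\subseteq X$ contains $X(x,R_{t+1})$ for all $x\in\operatorname{supp}\omega$. With $\tilde O(|Y|)$ operations, w.h.p. we can compute weights $\omega'$ supported within $\operatorname{supp}\omega$, and a pointer to a list $Y_x\supseteq X(x,R_{t+1})$ for each $x\in\operatorname{supp}\omega'$, such that*

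$$\sum_x\omega'(x)\Lambda(x)=(1\pm O(\eta))\sum_x\omega(x)\Lambda(x),\qquad\sum_{x\in\operatorname{supp}\omega'}|Y_x|=\tilde O(K^8|Y|).$$

*The procedure does not evaluate $\Lambda$.*

*Proof.* We recurse on pairs $(P,Y)$, starting with $P=\operatorname{supp}\omega$. If $|P|\le K^8$, give every point of $P$ the list $Y$ and stop.

Otherwise, apply Lemma 3.2 with $s=R_{t+1}$. Put $\rho=L\sqrt{|P|}$ and $N'=\lceil K^3\rho\rceil$. In each group $G$ with more than $N'$ points, draw $N'$ independent samples with probabilities proportional to $\omega$. Replace $G$ by these samples, giving each the weight $\sum_{x\in G}\omega(x)/N'$ and merging repeated points. Then recurse on every pair $(G,Y_G)$.

**Runtime.** If $|P|>K^8$, then $N'\le\lceil L|P|^{7/8}\rceil\le|P|^{0.9}$. The recursion therefore has constant depth. Each level multiplies the total length of the lists by at most $L$, and each final list serves at most $K^8$ points. This gives both the operation count and the bound on $\sum_x|Y_x|$.

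**Correctness.** The lists contain the required balls, by Lemma 3.2(2). A group has diameter at most $\rho R_{t+1}$, so Lemma 4.7 shows that its values of $\Lambda$ are within a factor $K^{5/2}\rho$ of one another. By a Chernoff bound, resampling changes its sum $\sum_x\omega(x)\Lambda(x)$ by a factor outside $1\pm\eta$ with probability at most

$$2\exp\Big(-\frac{\eta^2N'}{3K^{5/2}\rho}\Big)\le2\exp(-K^{1/4}/3).$$

Take a union bound over the groups, and multiply the errors over the constantly many levels. ∎

### 5.2 Estimating the Surrogate

The normalizer $Z_\tau$ in (2) is itself a sum of products over earlier blocks, so we estimate it recursively. The following procedure requires $Y\supseteq X(x,R_i)$ for every $x\in\operatorname{supp}\omega$.

> **Estimate$(i,\omega,Y)$**
>
> For $t=0,\dots,i-1$:
>
> 1. Apply Lemma 5.1, replacing $\omega$ by $\omega'$ and obtaining the lists $Y_x$.
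> 2. For each $x\in\operatorname{supp}\omega$, apply Lemma 4.2(3) to $Y_x$ at every scale of block $t$. This finds all live cells $\tau$ of the block with $\kappa_\tau(x)>0$.
> 3. For each distinct cell $\tau=(m,c)$ found, compute $\widehat Z_\tau=\text{Estimate}(t,\ \ell_0\kappa_\tau,\ X(c,6r_m))$.
> 4. Multiply each $\omega(x)$ by $1+\sum_\tau v(\tau)\kappa_\tau(x)/\widehat Z_\tau$.
>
> Return $\sum_x\omega(x)$.

**Lemma 5.2.** *For $i\le k$, w.h.p. Estimate$(i,\omega,Y)$ uses $\tilde O(K^8\Delta^{i+3}|Y|)$ operations and returns*
$$(1\pm O(\eta))\sum_x\omega(x)\prod_{t<i}M_t(x).$$

*Proof.* We use induction on $i$. The case $i=0$ is immediate.

**Correctness.** Every scale $j$ of block $t$ has $\ell_j\le R_{t+1}$, so the lists suffice for Step 2. The recursive calls meet their requirement, because $\operatorname{supp}\kappa_\tau=X(c,5r_m)$ and $R_t\le r_m$. By induction, $\widehat Z_\tau=(1\pm O(\eta))Z_\tau$. Step 4 therefore multiplies $\omega(x)$ by $(1\pm O(\eta))M_t(x)$.

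Consider the quantity $\sum_x\omega(x)\prod_{u=t}^{i-1}M_u(x)$ at the start of iteration $t$. By Lemma 5.1 and the previous paragraph, it changes by a factor $1\pm O(\eta)$ from one iteration to the next. Its initial value is the target sum, and its final value is the output.

**Runtime.** By Lemmas 5.1 and 4.2(3), the work outside recursive calls is $\tilde O(K^8\Delta^3|Y|)$. The recursive lists are subsets of $Y$. By Lemma 4.2(2), each point belongs to at most $\Delta$ of them per rung, so their total size is $\tilde O(\Delta|Y|)$. The induction hypothesis now gives the bound. The recursion has depth at most the constant $k$, so the hidden factors stay polylogarithmic. ∎

**Theorem 5.3 (EMD in every norm).** *Fix $\delta\in(0,1)$. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, given by an oracle that returns its value and a subgradient in time $T$. There is a randomized real-RAM algorithm that, given $A,B\subset\mathbb R^d$ of size $n\ge2$, outputs a number $\widehat W$ satisfying*

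$$\mathrm{EMD}(A,B)\le\widehat W\le C_\delta\log n\cdot\mathrm{EMD}(A,B)$$

*with probability at least $1-1/n$. The constant $C_\delta$ depends only on $\delta$. The algorithm makes $O_\delta(n^{1+\delta})$ oracle calls and runs in time $O_\delta(n^{1+\delta}(d+T))$.*

*Proof.* Apply Lemma 3.3, and output zero if $\mathrm{EMD}=0$. Otherwise set $\ell_0=V/n^{10}$, and let $J$ be the first scale with $\ell_J\ge V$. Then (1) holds, and $2n\ell_0\le\mathrm{EMD}$. Run Estimate$(k,\omega,X)$ with $\omega\equiv\ell_0$ for both offsets $\xi$. Output twice the sum of the two results.

**Correctness.** By Lemma 5.2, the results are $(1\pm O(\eta))W^{(\xi)}$. By (3), we have $\Psi\le\widehat W\le6\Psi$. Lemma 4.4 gives the approximation guarantee.

**Runtime.** We have $K^8=O(n^{0.8\delta})$ and $\Delta^{k+3}=\tilde O(n^{\delta/100})$. The number of operations is therefore $O(n^{1+\delta})$ w.h.p. We stop the algorithm if it exceeds this bound. ∎

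## 6 Extensions and Theoretical Limits

We now give the algorithm only a distance oracle on the labelled input points, which may coincide. Additive error is then unavoidable in subquadratic time. For diameter at most one and fixed $\varepsilon$, a purely additive error $\varepsilon n$ can be achieved in subquadratic time [BR24]. However, the exponent must approach two as $\varepsilon\to0$ [ABRR25]. Allowing a logarithmic factor as well changes the complexity to about $n/\varepsilon$.

### 6.1 General Metrics

**Theorem 6.1.** *Fix $\delta\in(0,1)$, and let $1/n\le\varepsilon\le1$. In any metric of diameter at most one, $O_\delta(n^{1+\delta}/\varepsilon)$ distance queries and real-RAM steps suffice to compute $\widehat W$ such that, with probability at least $1-1/n$,*
$$\mathrm{EMD}\le\widehat W\le O_\delta(\log n)\,\mathrm{EMD}+\varepsilon n.$$

*Proof.* Set $\ell_0=\varepsilon/12$, and let $J$ be the first scale with $\ell_J\ge1$. Then (1) holds, and Section 4 applies unchanged.

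In Lemma 5.1, omit the routing. Treat the whole support as one group with list $Y$, and put $\rho=\max(1,1/R_{t+1})=O(1/\varepsilon)$. Resample once, to at most $\lceil K^3\rho\rceil$ points. The correctness proof is the same, and now $\sum_x|Y_x|=O(K^3|Y|/\varepsilon)$.

The induction of Lemma 5.2 gives $\tilde O(K^3\Delta^{k+3}n/\varepsilon)$ steps. As before, $\Psi\le\widehat W\le6\Psi$. Lemma 4.4 finishes the proof, since $12n\ell_0=\varepsilon n$. ∎

### 6.2 A Query Lower Bound

**Theorem 6.2.** *Let $1/n\le\varepsilon\le1/4$, and let $\alpha$ be any finite factor. Suppose that, in every metric of diameter at most one, an algorithm outputs $\widehat W$ with $\mathrm{EMD}\le\widehat W\le\alpha\,\mathrm{EMD}+\varepsilon n$ with probability at least $2/3$. Then it makes $\Omega(n/\varepsilon)$ distance queries in the worst case.*

The proof, in Appendix B, adapts the hidden matching of [BCIS05].

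## 7 Conclusion

Given value and subgradient access to any norm, the Earth Mover's Distance can be estimated within $O_\delta(\log n)$ using $O_\delta(n^{1+\delta})$ operations. The reason is a gap between two exponents. Across a factor $\rho$ in scale, the relative importance of nearby points changes by at most about $\rho$. Separating $N$ points by lopsided cuts costs a factor of only about $\sqrt N$ in scale.

The result has limitations. It is a theoretical bound that we have not tested experimentally, and our constant $C_\delta$ is exponential in $1/\delta^3$. For particular norms, and in small dimensions, ANN methods give better factors. We leave open whether a constant factor is possible for every norm in comparable time, and whether a matching with a polylogarithmic guarantee can be reported.

## References

- [ABRR25] A. Azarmehr, S. Behnezhad, M. Roghani, A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. FOCS 2025.
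- [AIK08] A. Andoni, P. Indyk, R. Krauthgamer. Earth mover distance over high-dimensional spaces. SODA 2008.
- [ANN+17] A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten. Approximate near neighbors for general symmetric norms. STOC 2017.
- [ANN+18a] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. STOC 2018.
- [ANN+18b] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. FOCS 2018.
- [APSZ26] A. Andoni, M. Paez, K. Singal, T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934.
- [BCIS05] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.
- [BCJW25] L. Beretta, V. Cohen-Addad, R. Jayaram, E. Waingarten. Approximating high-dimensional earth mover's distance as fast as closest pair. arXiv:2508.06774.
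- [BIJ+23] A. Bakshi, P. Indyk, R. Jayaram, S. Silwal, E. Waingarten. A near-linear time algorithm for the Chamfer distance. NeurIPS 2023.
- [BR24] L. Beretta, A. Rubinstein. Approximate earth mover's distance in truly-subquadratic time. STOC 2024.
- [CJLW22] X. Chen, R. Jayaram, A. Levi, E. Waingarten. New streaming algorithms for high dimensional EMD and MST. STOC 2022.
- [CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
- [CKR01] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
- [FI25] Y. Feng, P. Indyk. Even faster algorithm for the Chamfer distance. ICALP 2025.
- [FRT04] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
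- [FW26] Y. Feng, D. P. Woodruff. Fast approximate $\ell_p$ Chamfer distance via lopsided embeddings and structured JL. arXiv:2611.11151.
- [GSS93] N. Gordon, D. Salmond, A. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 1993.
- [HIS13] S. Har-Peled, P. Indyk, A. Sidiropoulos. Euclidean spanners in high dimensions. SODA 2013.
- [HR15] S. Har-Peled, B. Raichel. Net and prune: a linear time algorithm for Euclidean distance problems. *JACM*, 2015.
- [Ind07] P. Indyk. A near linear time constant factor approximation for Euclidean bichromatic matching (cost). SODA 2007.
- [IT03] P. Indyk, N. Thaper. Fast image retrieval via embeddings. Workshop on Statistical and Computational Theories of Vision, 2003.
- [KSKW15] M. Kusner, Y. Sun, N. Kolkin, K. Weinberger. From word embeddings to document distances. ICML 2015.
- [LLW23] Y. Li, H. Lin, D. P. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. COLT 2023.
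- [RGH+22] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates. STOC 2022.
- [RTG00] Y. Rubner, C. Tomasi, L. Guibas. The earth mover's distance as a metric for image retrieval. *IJCV*, 2000.
- [TZ05] M. Thorup, U. Zwick. Approximate distance oracles. *JACM*, 2005.

## Appendix A: Proof of Lemma 3.3

**Lemma 3.3 (restated).** *With $\tilde O(n)$ operations, w.h.p. we can either determine that $\mathrm{EMD}=0$ or compute $V>0$ with $\mathrm{EMD}\le V\le4n^8\,\mathrm{EMD}$.*

*Proof.* We follow the net-and-prune approach of [HR15]. We maintain integer masses $\nu$ on distinct input points, with total mass zero and $\|\nu\|_1\le2n$. Let $W(\nu)$ be the cost of optimally matching the positive units to the negative units. To initialize $\nu$, sort $X$ lexicographically and add up $\mu$ over coincident points. If $\nu=0$, then $\mathrm{EMD}=0$.

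For a radius $s$, apply Lemma 3.2 with $P=Y=\operatorname{supp}\nu$. Choose a representative of each group, and join it to every point of the group's list within distance $(L\sqrt{2n}+1)s$. The resulting graph has $\tilde O(n)$ edges. Any two points at distance at most $s$ lie in the same component, and every component has diameter at most $n^2s$. Consequently:

- If every component has total mass zero, then $W(\nu)\le n^3s$.
- Otherwise, every matching has an edge between two components, so $W(\nu)>s$.
- Moving the mass of each component to one of its points changes $W(\nu)$ by at most $2n^3s$.

Now repeat the following step. Choose a uniformly random point of the support, and let $s$ be its distance to the nearest other point of the support. Then $W(\nu)\ge s$. Build the graph for radius $n^5s$. If all its components have mass zero, then $s\le W(\nu)\le n^8s$, and we return $V=2n^8s$.

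Otherwise $W(\nu)>n^5s$. In this case, contract the components of the graph for radius $s$. This multiplies $W(\nu)$ by $1\pm2/n^2$, so $\nu$ stays nonzero.

In expectation, at least half of the support has nearest neighbor distance at most $s$. Each such point lies in a component of size at least two. Counting termination as size zero, each step therefore shrinks the support by at least a quarter in expectation. W.h.p. we stop within $O(\log n)$ steps. At that time $W(\nu)=(1\pm o(1))\,\mathrm{EMD}$, which gives the bounds on $V$. ∎

## Appendix B: Proof of Theorem 6.2

**Theorem 6.2 (restated).** *For $1/n\le\varepsilon\le1/4$, estimating EMD within any finite factor and additive error $\varepsilon n$, with probability $2/3$ in every metric of diameter at most one, requires $\Omega(n/\varepsilon)$ distance queries.*

*Proof.* Choose a uniformly random bijection $\pi:A\to B$. In the first instance, each $a$ coincides with $\pi(a)$, and all other distances are one. For the second instance, independently choose a uniformly random set $U\subseteq A$ of size $\lceil2\varepsilon n\rceil\le3\varepsilon n$. Change the distance between $a$ and $\pi(a)$ to one for each $a\in U$.

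The two values of EMD are $0$ and $|U|>\varepsilon n$. The algorithm must therefore distinguish the instances with advantage at least $1/3$.

Suppose it makes at most $Q$ queries, and run it on the first instance. Call a matched pair *revealed* once it is queried. For the analysis, also reveal the partner of any point that has taken part in at least $n/10$ queries. This rule reveals at most $20Q/n$ pairs. Stop the process if $n/2$ pairs have been revealed.

Before this happens, there are $N>n/2$ unrevealed points on each side, and each has fewer than $n/10$ excluded partners. The remaining matching is uniform among those consistent with the exclusions.

Fix an allowed pair $(a,b)$. In any consistent matching that contains it, at least $N-1-n/5$ other pairs $(a',b')$ permit a switch to $(a,b'),(a',b)$. The switched matching determines the original one. Hence $(a,b)$ is matched with conditional probability at most $1/(N-n/5)\le4/n$.

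The expected number of revealed pairs is therefore at most $24Q/n$. By Markov's inequality, the process stops early with probability at most $48Q/n^2$. If it does not stop early, the executions on the two instances agree unless some revealed pair has an endpoint in $U$. Since $U$ is independent of the first execution, the advantage is at most

$$3\varepsilon\cdot\frac{24Q}{n}+\frac{48Q}{n^2}\le\frac{120\,\varepsilon Q}{n}.$$

Thus $Q\ge n/(360\varepsilon)$. ∎
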